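# Parameter-Free Heavy-Tailed Bandits under Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

## Abstract

Sales, investment returns and advertising revenues often owe much of their mean to a few very large outcomes. Heavy-tailed bandits describe such rewards through a bound $\mathbb E[|X|^{1+\epsilon}]\le u$. Genalti and Metelli (2026) showed that not knowing $u$ is expensive: with finite variance, the minimax regret rises from $\sqrt{KT}$ to $K^{1/3}T^{2/3}$. The assumptions known to remove this price restrict the shape of the optimal arm's distribution.

We leave that shape arbitrary and determine how far the price falls when the optimal arm dominates the others. For nonnegative rewards and any countable family of utilities defining the dominance, we prove that one modulus characterizes the minimax regret up to a factor $\log^2T$. New rates appear. If every agent with relative risk aversion at least $\gamma$ prefers the optimal arm, the finite-variance exponent of $T$ is $(1+2\gamma)/(2+3\gamma)$ for $0\le\gamma<1$. It rises from $1/2$ toward $3/5$ and jumps to $2/3$ at $\gamma=1$. For signed rewards, first-order dominance makes adaptation to both $\epsilon$ and $u$ free, with no logarithmic loss. It is the weakest assumption that does so among those preserved by increasing transformations of the rewards and by improvements of the optimal arm.

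## 1 Introduction

In many sequential decision problems, the value of an action depends on outcomes that are seldom observed. The heavy-tailed bandit model allows for this by asking only that $\mathbb E[|X|^{1+\epsilon}]\le u$ for each arm, with $\epsilon\in(0,1]$. Write $\rho=\epsilon/(1+\epsilon)$. With $K$ arms, horizon $T$ and known $(\epsilon,u)$, the minimax regret in units of $u^{1/(1+\epsilon)}$ is the *oracle rate*

$$K^{\rho}T^{1-\rho}\tag{1}$$

(Bubeck et al., 2013; Wei and Srivastava, 2020). Genalti and Metelli (2026) proved that when $u$ is unknown it becomes, up to logarithmic factors,

$$K^{\frac{\rho}{1+\rho}}T^{\frac1{1+\rho}}.\tag{2}$$

They also proved that any polynomially sublinear worst-case guarantee forces polynomial regret on some fixed instance. Their paper closes by asking for the weakest assumption that restores (1).

Their lower bound sets a sure payment against a lottery with a larger mean. The lottery's mean is hard to see in a sample, and existing remedies exclude such distributions. But the construction has a second feature: a sufficiently risk-averse agent would *prefer the suboptimal arm*. This does not happen when one action is better for everyone, for example when it increases each customer's spending. We ask how much of the gap between (1) and (2) is due to this disagreement.

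**Contributions.** We assume that the optimal arm is also preferred by every utility in a known family $\mathcal U$. For nonnegative rewards we define a *reversal modulus* $\omega_\epsilon(n)$. It is the largest normalized gap between two ordered arms whose order can be reversed by a change that $n$ samples cannot reliably detect. We prove that the minimax regret is

$$\min_{1\le m\le T/K}\big\{Km\,\omega_\epsilon(m)+Tm^{-\rho}\big\}$$

up to a factor $\mathcal O(\log^2T)$, uniformly over $\mathcal U$ and $\epsilon$ (Theorems 4 and 5). The empty family gives (2).

We then compute the modulus for agents with relative risk aversion at least $\gamma$. There are three regimes (Theorem 8). The rate is (1) for $\gamma\le(1-\epsilon)/2$, it is (2) for $\gamma\ge1$, and it lies strictly between them otherwise. In the middle regime, a strategy that is minimax up to logarithms has $\mathcal O(\log T)$ regret on every fixed instance (Theorem 6). A polynomial price of adaptivity can therefore occur without the trade-off between worst-case and fixed-instance regret. We also find all attainable regret profiles when $\epsilon$ is unknown (Theorem 9).

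Finally, we treat signed rewards. If first-order dominance is violated by at most $\eta$, the minimax regret has order

$$K^\rho T^{1-\rho}\,(1+\eta T/K)^{\frac{\rho^2}{1+\rho}},$$

with no logarithmic factors (Theorem 11). We show that first-order dominance is the weakest *ordinal* assumption yielding (1) (Theorem 12).

| Assumption on the optimal arm | Rewards | Minimax regret |
|---|---|---|
| None (Genalti and Metelli, 2026) | signed or nonnegative | $K^{1/3}T^{2/3}$ |
| Preferred by finitely many utilities | nonnegative | $K^{1/3}T^{2/3}$ |
| Preferred at risk aversion $\ge\gamma$, with $\gamma\ge1$ | nonnegative | $K^{1/3}T^{2/3}$ |
| Preferred at risk aversion $\ge\gamma$, with $0\le\gamma<1$ | nonnegative | $K^{\frac{1+\gamma}{2+3\gamma}}T^{\frac{1+2\gamma}{2+3\gamma}}$ |
| Second- or higher-order dominant | nonnegative | $\sqrt{KT}$ |
| Second-order dominant | signed | $K^{1/3}T^{2/3}$ |
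| First-order dominant up to $\eta$ | signed | $\sqrt{KT}\,(1+\eta T/K)^{1/6}$ |

*Table 1: Rates for $\epsilon=1$ and unknown $u$, up to logarithmic factors.*

## 2 Heavy-Tailed Bandits with a Dominant Arm

**Interaction Protocol.** The learner knows $T\ge K\ge2$. An instance $\underline\nu=(\nu_1,\dots,\nu_K)$ consists of laws with finite means $\mu_i$. In each round the learner chooses an arm and observes an independent reward from its law. Let $N_i(T)$ count the pulls of arm $i$, and let $\Delta_i=\max_j\mu_j-\mu_i$. The regret is $R_T(\underline\nu)=\sum_i\Delta_i\mathbb E[N_i(T)]$.

We put $p=1+\epsilon$. For a law $P$, we write $\mu(P)$ for its mean, $S_P(x)=P((x,\infty))$ for its survival function, and $\|P\|=(\mathbb E_P|X|^p)^{1/p}$. First-order dominance, $P\ge_{st}Q$, means $S_P\ge S_Q$. The letters $c,C$ denote positive numerical constants.

**Dominance Assumptions.** A *utility family* $\mathcal U$ is a countable set of nondecreasing functions $\varphi:[0,\infty)\to\mathbb R$, each of at most linear growth. We write $P\succeq Q$ if $\mathbb E_P\varphi\ge\mathbb E_Q\varphi$ for all $\varphi\in\mathcal U$. Such relations are called integral stochastic orders (Müller, 1997). They are transitive, and $P\ge_{st}Q$ implies $P\succeq Q$.

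**Definition 1 (Dominance class).** $\mathcal C(\mathcal U)$ is the set of instances with nonnegative rewards in which some optimal arm $*$ satisfies $\nu_*\succeq\nu_i$ for every $i$.

The suboptimal arms need not be comparable with one another. Nonnegativity alone does not help the learner, since the hard instances behind (2) are nonnegative.

**Assumptions for $(\epsilon,u)$-adaptivity.** Hadiji and Stoltz (2020) found a cost of adapting to an unknown range, and Genalti et al. (2024) found one for unknown moments. The latter recover known-parameter rates under truncated non-positivity, and Tamás et al. (2024) do so under symmetry. Genalti and Metelli (2025) asked whether there is a best such assumption.

The closest answer is that of Do and Nguyen (2026). Among conditions on the optimal law alone, they characterize those that permit known-parameter gap-dependent bounds: its upper tail must be *visible* from the rest of the distribution. Dominance lies outside that characterization. Any nonnegative law is optimal in some member of $\mathcal C(\mathcal U)$, since the other arms may pay zero. This includes Bernoulli laws with vanishing success probability, which are not uniformly visible.

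> **Question.** If the optimal arm may have any tail but dominates its competitors, how far can (2) be improved?

## 3 Regret Rates and the Reversal Modulus

We use the normalization of Genalti and Metelli (2026). Let $U(\underline\nu)=\max_i\|\nu_i\|$. For a class $\mathcal C$ and a strategy $\pi$, define

$$\Phi^\pi_\epsilon(\mathcal C)=\sup_{\underline\nu\in\mathcal C:\ 0<U(\underline\nu)<\infty}\frac{R^\pi_T(\underline\nu)}{U(\underline\nu)},\qquad \Phi^*_\epsilon(\mathcal C)=\inf_\pi\Phi^\pi_\epsilon(\mathcal C).$$

Thus $\pi$ has regret at most $u^{1/p}\Phi^\pi_\epsilon(\mathcal C)$ on $\mathcal C$ for all $u$ at once. Let $\mathcal P_\epsilon$ be the set of laws on $[0,\infty)$ with $\|P\|<\infty$.

**Definition 2 (Reversal modulus).** For real $n\ge1$, an *$n$-reversal* is a triple $(P,Q,Q')$ of laws in $\mathcal P_\epsilon$ such that

$$Q'\succeq P\succeq Q,\qquad \mu(P)>\mu(Q),\qquad \mathrm{KL}(Q,Q')\le1/n.$$

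Its *value* is $(\mu(P)-\mu(Q))/\max\{\|P\|,\|Q\|\}$. The supremum of these values is $\omega_\epsilon(n)$. We define $\bar\omega_\epsilon(n)\ge\omega_\epsilon(n)$ in the same way, except that $Q'$ only needs a finite mean.

The size of $\|Q'\|$ does not enter the value. This is how ignorance of $u$ appears in the definition.

**Lemma 3.** *We have $(2n)^{-\rho}\le\omega_\epsilon(n)\le1$. The function $\omega_\epsilon(n)$ is nonincreasing and $n\omega_\epsilon(n)$ is nondecreasing, so both are continuous. The same holds for $\bar\omega_\epsilon$.*

The rate that we will match from both sides is

$$\Psi_\epsilon(m)=Km\,\omega_\epsilon(m)+Tm^{-\rho}.$$

## 4 $u$-adaptivity: *You pay for what can be reversed*

Our first result limits what any dominance assumption can achieve.

**Theorem 4 (Lower bound).** *For every utility family $\mathcal U$ and every $\epsilon\in(0,1]$,*

$$\Phi^*_\epsilon(\mathcal C(\mathcal U))\ge\frac1{48}\min_{1\le m\le T/K}\Psi_\epsilon(m).$$

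The proof uses the rare-reward construction of Hadiji and Stoltz (2020), Genalti et al. (2024) and Genalti and Metelli (2026). Applied directly, that construction generally leaves the class, because a rare reward raises an arm's mean without making it dominant.

We therefore change the instance twice. Starting from $(P,Q,\dots,Q)$, we first replace one copy of $Q$ by $Q'$, which makes that arm dominant. We then give it a rare, very large reward. A learner that pulls every arm about $n$ times pays $Kn\,\omega_\epsilon(n)$ on the original instance. A learner that does not will miss both changes and pay $Tn^{-\rho}$.

## 5 Refute-Then-Commit suffices for $u$-adaptivity

Without $u$, we cannot build a useful upper confidence bound for a mean. Confidence bands for survival functions need no such information. Our algorithm is a form of successive elimination (Even-Dar et al., 2006) that removes an arm once these bands show that it is not dominant.

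**Refutation.** Let $\widehat S_{i,n}$ be the empirical survival function of the first $n$ rewards of arm $i$, and let $r_n=4\sqrt{(\log T)/n}$. Arm $j$ *refutes* arm $i$ at step $n$ if there are no laws $P',Q'\in\mathcal P_\epsilon$ with

$$Q'\succeq P',\qquad \sqrt{S_{Q'}}\le\sqrt{\widehat S_{i,n}}+r_n,\qquad \sqrt{S_{P'}}\ge\sqrt{\widehat S_{j,n}}-r_n\quad\text{on }[0,\infty).\tag{3}$$

We call such laws *witnesses*. As $\mathcal U$ is countable, the set of samples admitting witnesses is the projection of a Borel set, hence universally measurable. We make no claim about the computational cost of this test.

> **Algorithm 1: Refute-Then-Commit (`RTC`)**
>
> **Input:** an integer budget $m\in[1,T/K]$.
>
> 1. Set $A=\{1,\dots,K\}$.
> 2. For $n=1,\dots,m$, pull each arm of $A$ once. Then remove all arms refuted by an arm of $A$, unless this would empty $A$.
> 3. In the remaining rounds, play an arm of $A$ that maximizes $\widehat\mu_i=\int_0^\infty\big(\widehat S_{i,m}(x)^{1/2}-r_m\big)_+^2\,dx$.

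The *order-free* version accepts any nonnegative witnesses with finite means. Given $m$, it uses neither $u$ nor $\epsilon$.

**Regret Guarantees.** Rounding $m$ down increases $\Psi_\epsilon(m)$ by a factor of at most $\sqrt2$. The next result therefore matches Theorem 4.

**Theorem 5 (Distribution-free regret of `RTC`).** *For every $\mathcal U$, $\epsilon$ and $m$,*

$$\Phi^{\mathtt{RTC}}_\epsilon(\mathcal C(\mathcal U))\le C\log^2T\cdot\Psi_\epsilon(m).$$

*The order-free version satisfies this bound for all $\epsilon$ simultaneously, with $\bar\omega_\epsilon$ in place of $\omega_\epsilon$.*

The main difficulty is a mismatch between the two bounds. The test (3) perturbs both arms, and its witnesses may be at infinite KL divergence from the true laws. A reversal perturbs only the worse arm, and must be close in KL divergence. Lemma 16 converts the first kind of perturbation into the second.

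**Theorem 6 (Distribution-dependent regret of `RTC`).** *Suppose that $\omega_\epsilon(n)\to0$ and that the budgets satisfy $m_T/\log T\to\infty$. Then `RTC` has $R_T(\underline\nu)=\mathcal O(\log T)$ on every fixed $\underline\nu\in\mathcal C(\mathcal U)$ with $U(\underline\nu)<\infty$.*

This covers the minimax tuning. Indeed, $\omega_\epsilon\le1$ implies that every minimizer of $\Psi_\epsilon$ is at least $2^{-1/\rho}(T/K)^{1/(1+\rho)}$.

## 6 Characterizing the Role of Risk Aversion

Let $v_\gamma(x)=x^{1-\gamma}$ for $0\le\gamma<1$, $v_1(x)=\log x$, and $v_\gamma(x)=-x^{1-\gamma}$ for $\gamma>1$. Let $\mathcal C_\gamma$ be the dominance class of the utilities

$$x\mapsto v_\gamma(\min\{x,s\}),\qquad s>0.$$

Rational $s$ suffice. These utilities generate the increasing utilities with relative risk aversion at least $\gamma$ (see Meyer, 1977). The case $\gamma=0$ is second-order dominance, and the assumption weakens as $\gamma$ grows. For $\gamma\ge1$, expectations may equal $-\infty$, and we treat that case separately in the proofs. Define

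$$\theta=\min\Big\{\rho,\ \frac{\epsilon}{2(\epsilon+\gamma)}\Big\}\quad\text{if }\gamma<1,\qquad\theta=0\quad\text{if }\gamma\ge1.$$

**Proposition 7 (Three moduli).**

1. *For $\mathcal C_\gamma$ with $0\le\gamma<1$, we have $\frac14n^{-\theta}\le\omega_\epsilon(n)\le\bar\omega_\epsilon(n)\le\frac4{1-\gamma}n^{-\theta}$.*
2. *For the exponential utilities $1-e^{-x/s}$, $s>0$, we have $\bar\omega_\epsilon(n)\le4n^{-\rho}$.*
3. *For every finite utility family, $\omega_\epsilon(n)\ge1/4$.*

Stochastic dominance of any order implies preference by all exponential utilities. For nonnegative rewards, each classical order therefore gives (1) up to logarithms, through order-free `RTC` with $m=\lfloor T/K\rfloor$. No finite family improves the exponents in (2). The first item gives the rates in between.

**Theorem 8 (Three regimes).** *For every $\gamma\ge0$ and $\epsilon\in(0,1]$,*

$$c\,T\Big(\frac KT\Big)^{\frac{\rho}{1+\rho-\theta}}\le\Phi^*_\epsilon(\mathcal C_\gamma)\le C_\gamma\log^2T\cdot T\Big(\frac KT\Big)^{\frac{\rho}{1+\rho-\theta}},$$

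*where $C_\gamma$ depends only on $\gamma$.*

**The hard instance for $\epsilon=1$.** Let $Q$ be a fair coin on $\{0,1\}$. Let $P$ add a prize of size $s$ with probability of order $s^{-2}$, so that the gap has order $1/s$. An agent with risk aversion $\gamma<1$ values the prize at $s^{1-\gamma}$, and would exchange it for a bias of order $s^{-1-\gamma}$ in the coin.

Seeing the prize takes $s^2$ pulls, but excluding that bias takes $s^{2+2\gamma}$. In between, the coin may still be the dominant arm, and so it may still hide a large reward. This delay produces the intermediate rates.

**The jump at $\gamma=1$.** The logarithm is the first $v_\gamma$ that is unbounded below. From there on, a payoff near zero can reverse the order even if it is too rare to appear in $T$ rounds.

**Limits of $(\epsilon,u)$-adaptivity.** When $\epsilon$ is also unknown, the budget $m$ describes every attainable profile. In the next statement, $\rho$ and $\theta$ vary with $\epsilon$.

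**Theorem 9 (Frontier across moment orders).** *Fix $\gamma\in[0,1)$. Order-free `RTC` with budget $m$ satisfies*

$$\Phi^{\mathtt{RTC}}_\epsilon(\mathcal C_\gamma)\le C_\gamma\log^2T\,\big(Km^{1-\theta}+Tm^{-\rho}\big)\quad\text{for all }\epsilon\in(0,1].$$

*Conversely, for every strategy $\pi$ there is a real $m\in[1,T/K]$ such that*

$$\Phi^\pi_\epsilon(\mathcal C_\gamma)\ge\tfrac1{128}\big(Km^{1-\theta}+Tm^{-\rho}\big)\quad\text{for all }\epsilon\in(0,1].$$

## 7 Characterizing Dominance for Signed Rewards

With signed rewards, a rare large loss plays the role of the payoff near zero.

**Proposition 10.** *Let $\mathcal C$ consist of the real-valued instances with an optimal arm that maximizes $\mathbb E\min\{X,s\}$ for every $s\in\mathbb R$. Then $\Phi^*_\epsilon(\mathcal C)\ge\frac1{32}K^{\rho/(1+\rho)}T^{1/(1+\rho)}$.*

Second-order dominance thus gives no improvement on (2). First-order dominance does, even when it holds only approximately. For $\eta\in[0,1]$, let $\mathcal D_\eta$ consist of the real-valued instances with an optimal arm $*$ such that $S_{\nu_*}\ge S_{\nu_i}-\eta$ for all $i$. The class $\mathcal D_1$ contains every instance.

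**Theorem 11 (Approximate first-order dominance).** *Let $\Gamma=K^\rho T^{1-\rho}(1+\eta T/K)^{\rho^2/(1+\rho)}$. Then*

$$c\,\Gamma\le\Phi^*_\epsilon(\mathcal D_\eta)\le\frac C\epsilon\,\Gamma.$$

*If $\eta\le K/T$, one strategy attains the upper bound for all $\epsilon\in(0,1]$.*

**Is there a weaker assumption?** Fix $K$. Call a class of instances *ordinal* if it is closed under the following two operations, whenever the means remain finite:

1. applying one continuous, strictly increasing map $\mathbb R\to\mathbb R$ to the rewards of all arms;
2. replacing the law of an optimal arm by a stochastically larger law.

The first says that the assumption does not depend on how rewards are measured. The second says that it places no limit on the optimal arm's upside. The class $\mathcal D_0$ is ordinal, because all optimal arms in one of its instances have the same law.

**Theorem 12 (The weakest ordinal assumption).** *Let $\mathcal C$ be an ordinal class that is not contained in $\mathcal D_0$. There is $c_{\mathcal C}>0$ such that $\Phi^*_\epsilon(\mathcal C)\ge c_{\mathcal C}\,T^{1/(1+\rho)}$ for all $T\ge K$ and $\epsilon\in(0,1]$.*

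An ordinal class therefore admits the oracle rate exactly when it is contained in $\mathcal D_0$. Every other ordinal class pays the full exponent of $T$ in (2).

## 8 Conclusions and Future Directions

We determined how far dominance improves the assumption-free rates of Genalti and Metelli (2026). Depending on the order, the price of adaptivity vanishes, remains in full, or takes one of a continuum of intermediate exponents. Two questions remain. We do not know whether any logarithmic factor in Theorem 5 is necessary. For signed rewards, we have not characterized general utility families, since our transfer argument uses a smallest possible reward.

## A Proof of the Lower Bound

Describing a minimax rate by a two-point modulus is an idea of Donoho and Liu (1991), who used it for estimating functionals. We begin with the properties of our modulus.

**Proof of Lemma 3.** For nonnegative laws, $\mu(P)-\mu(Q)\le\|P\|$, so $\omega_\epsilon\le1$. With $\beta=1/(2n)$, the triple

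$$P=Q'=\mathrm{Ber}(\beta),\qquad Q=\delta_0\tag{4}$$

has $\mathrm{KL}(Q,Q')=-\log(1-\beta)\le1/n$ and value $\beta^\rho$.

The function $\omega_\epsilon$ is nonincreasing by definition. Given an $n$-reversal and $t\in(0,1]$, convexity of KL shows that $(tP+(1-t)Q,\ Q,\ tQ'+(1-t)Q)$ is an $(n/t)$-reversal. Its value is at least $t$ times the original value. Hence $\omega_\epsilon(n/t)\ge t\,\omega_\epsilon(n)$. The same arguments apply to $\bar\omega_\epsilon$. ∎

Given $n$, to *boost* an arm to level $J$ is to replace each of its rewards $X$ by $\max\{X,J\}$, independently with probability $\beta=1/(2n)$. Boosting makes the law stochastically larger. It also makes the arm optimal when $J$ is large.

**Lemma 13 (Hidden reward).** *Let $1\le n\le T/2$ and $U(\underline\nu)<\infty$. Suppose that $\mathbb P_{\underline\nu}(N_j(T)\le n)\ge1/2$. Let $\underline\nu^J$ be obtained by boosting arm $j$ to level $J$. Then*

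$$\liminf_{J\to\infty}\frac{R_T(\underline\nu^J)}{U(\underline\nu^J)}\ge\frac{Tn^{-\rho}}{12}.$$

*Proof.* Run the strategy on both instances with the same underlying rewards and internal randomness. With probability at least $1-n\beta=1/2$, none of the first $\lfloor n\rfloor$ rewards of arm $j$ is selected for boosting. This event is independent of the run on $\underline\nu$. If it occurs and $N_j(T)\le n$ in that run, the two runs coincide.

Under $\underline\nu^J$, the other arms are thus pulled at least $T/2$ times with probability at least $1/4$. Their gaps are at least $\beta J-\mathcal O(1)$, while $U(\underline\nu^J)/J\to\beta^{1/p}$. The lower limit is at least $T\beta^\rho/8\ge Tn^{-\rho}/12$. ∎

**Lemma 14 (Two alternatives).** *Let $1\le n\le T/2$. Let $P,P',Q,Q'$ satisfy $\mu(P)>\mu(Q)$, $\mathrm{KL}(Q,Q')\le1/n$ and $\mathrm{TV}(P,P')\le1/(8T)$. Suppose that $\mathcal C$ contains $\underline\nu=(P,Q,\dots,Q)$. Suppose also that, for every $j\ge2$ and all large $J$, it contains the instance with $P'$ on arm 1, $Q'$ boosted to level $J$ on arm $j$, and $Q$ elsewhere. Then every strategy $\pi$ satisfies at least one of the following:*

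*(a) $R_T(\underline\nu)\ge Kn\,(\mu(P)-\mu(Q))/16$;*

*(b) $\Phi^\pi_\epsilon(\mathcal C)\ge Tn^{-\rho}/12$ for every $\epsilon$ at which the four laws have finite $(1+\epsilon)$-th moments.*

*Proof.* If $\mathbb E_{\underline\nu}N_j(T)>n/8$ for all $j\ge2$, then (a) holds because $K-1\ge K/2$.

Otherwise, fix $j\ge2$ with $\mathbb E_{\underline\nu}N_j(T)\le n/8$. The event $\{N_j(T)\le n\}$ has probability at least $7/8$. Replace arm $j$ by $Q'$. By the chain rule, the KL divergence between the two histories is at most $1/8$. By Pinsker's inequality, the probability drops by at most $1/4$. Next replace arm 1 by $P'$. Coupling its first $T$ rewards shows that the probability drops by at most a further $1/8$. It is still at least $1/2$, and Lemma 13 gives (b). ∎

**Proof of Theorem 4.** Take $n\in[1,T/K]$ and an $n$-reversal. Lemma 14 applies with $P'=P$, because the boosted $Q'$ dominates $Q'\succeq P\succeq Q$. Taking the supremum over reversals gives

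$$\Phi^\pi_\epsilon(\mathcal C(\mathcal U))\ge\tfrac1{16}\min\{f(n),g(n)\},\qquad f(n)=Kn\,\omega_\epsilon(n),\quad g(n)=Tn^{-\rho}.$$

By Lemma 3, $f(1)\le g(1)$ and $f(T/K)\ge g(T/K)/\sqrt2$. By continuity, some $n$ satisfies $g(n)/\sqrt2\le f(n)\le g(n)$. At this point, $\Psi_\epsilon(n)\le3\min\{f(n),g(n)\}$. ∎

## B Proofs of the Regret Upper Bounds of `RTC`

For a survival function $S$, define $q(z)=\inf\{x:S(x)\le z\}$ for $z\in(0,1)$. Then $q(z)>x$ exactly when $z<S(x)$. If $Z$ is uniform, $q(Z)$ therefore has survival function $S$. We regard the rewards of all arms as drawn in advance.

**Lemma 15 (Confidence bands).** *With probability at least $1-T^{-2}$, for all arms $i$, all $n\le m$ and all $x\ge0$,*

$$\Big|\sqrt{\widehat S_{i,n}(x)}-\sqrt{S_{\nu_i}(x)}\Big|\le r_n.$$

*Proof.* The representation above gives $\widehat S_{i,n}(x)=G(S_{\nu_i}(x))$, where $G(t)$ is the fraction of $n$ independent uniform variables that lie below $t$. The Bernoulli divergence satisfies $\mathrm{kl}(y,t)\ge(\sqrt y-\sqrt t)^2$. Chernoff's bound thus yields

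$$\mathbb P\big(|\sqrt{G(t)}-\sqrt t|\ge r_n/2\big)\le2T^{-4}.$$

Take a union bound over $i$, $n$ and $t\in\{1/n,\dots,n/n\}$. The failure probability is at most $2Km^2T^{-4}\le T^{-2}$. We have $G(0)=0$, and $\sqrt t$ changes by at most $n^{-1/2}\le r_n/2$ between grid points. Monotonicity of $G$ completes the proof. ∎

**Lemma 16 (Transfer).** *Let $0<h\le1/16$ and $n\ge1$ satisfy $8h^2\log(1/h)\le1/n$. Let $P,Q,P',Q'\in\mathcal P_\epsilon$ satisfy*

$$P\succeq Q,\qquad Q'\succeq P',\qquad\sqrt{S_{Q'}}\le\sqrt{S_Q}+h,\qquad\sqrt{S_{P'}}\ge\sqrt{S_P}-h.$$

*Then $\mu(P)-\mu(Q)\le4\max\{\|P\|,\|Q\|\}\,\omega_\epsilon(n)$. If $P'$ and $Q'$ only have finite means, the same holds with $\bar\omega_\epsilon$.*

*Proof.* We may assume that $\mu(P)>\mu(Q)$. All survival functions are evaluated on $[0,\infty)$. Set

$$\widetilde P=\tfrac14(2P+Q+\delta_0),\qquad\widetilde Q=\tfrac14(P+2Q+\delta_0).$$

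Then $\widetilde P-\widetilde Q=(P-Q)/4$, so $\widetilde P\succeq\widetilde Q$ and the gap is divided by four. Neither norm exceeds $\max\{\|P\|,\|Q\|\}$. It suffices to complete this pair to an $n$-reversal $(\widetilde P,\widetilde Q,\widetilde Q')$.

*Construction.* Let $S=S_{\widetilde Q}\le3/4$, and let $q$ be the associated function. Let $M$ be the law on $[0,\infty)$ with

$$S_M=\min\{1,(S_{\widetilde P}+S_{Q'})/h^2\}.$$

Let $Z'$ take a special value $\partial$ with probability $h^2$, and let it have the following density on $(0,1)$:

$$f(z)=\begin{cases}1+h/\sqrt z,&z<3/4,\\ 1-4\sqrt3\,h-4h^2,&z\ge3/4.\end{cases}$$

The total mass is one, and $f\ge1-8h\ge1/2$. Output $q(Z')$ if $Z'\ne\partial$, and a draw from $M$ otherwise. The resulting law $\widetilde Q'$ has

$$S_{\widetilde Q'}=S+2h\sqrt S+h^2S_M.$$

The term $2h\sqrt S$ may have a heavy tail, so we cap its contribution. Replace $f(z)$ by $1$ for $z<h^2$, and move the mass $2h^2$ thus removed to $\partial$. From now on, $f$, $Z'$ and $\widetilde Q'$ refer to this modified construction. It has $\mathbb P(Z'=\partial)=3h^2$ and

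$$S_{\widetilde Q'}=S+2h(\sqrt S-h)_++3h^2S_M.\tag{5}$$

Now $f\le2$, so $S_{\widetilde Q'}\le2S+3(S_{\widetilde P}+S_{Q'})$. Hence $\widetilde Q'$ has a finite mean, and it lies in $\mathcal P_\epsilon$ whenever $Q'$ does.

*Divergence.* The same output rule maps a uniform variable to $\widetilde Q$. By data processing,

$$\mathrm{KL}(\widetilde Q,\widetilde Q')\le-\int_0^1\log f=3h^2+\int_0^1(f-1-\log f).$$

The function $y-\log(1+y)$ is at most $y^2/2$ for $y\ge0$, and at most $y^2$ on $[-1/2,0]$. Therefore

$$\mathrm{KL}(\widetilde Q,\widetilde Q')\le3h^2+\int_{h^2}^1\frac{h^2}{2z}\,dz+\frac{(8h)^2}4=h^2\Big(19+\log\frac1h\Big)\le8h^2\log\frac1h,$$

where we used $7\log16>19$.

*Order.* The hypotheses give $S_{Q'}\le S_Q+2h\sqrt{S_Q}+h^2$ and $S_{P'}\ge S_P-2h\sqrt{S_P}$. We also have $S_P,S_Q\le4S$ and $S_{\widetilde P}=S+(S_P-S_Q)/4$. It follows that

$$W:=S_{\widetilde P}+\tfrac14(S_{Q'}-S_{P'})\le S+2h\sqrt S+h^2/4.$$

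Where $S_M=1$, Equation (5) is at least $S+2h\sqrt S+h^2\ge W$. Where $S_M<1$, it is at least $S_{\widetilde P}+S_{Q'}\ge W$. Thus $S_{\widetilde Q'}\ge W$ everywhere, which means that

$$\tfrac15(4\widetilde Q'+P')\ge_{st}\tfrac15(4\widetilde P+Q').$$

For every $\varphi\in\mathcal U$, we conclude that $4(\mathbb E_{\widetilde Q'}\varphi-\mathbb E_{\widetilde P}\varphi)\ge\mathbb E_{Q'}\varphi-\mathbb E_{P'}\varphi\ge0$. Hence $\widetilde Q'\succeq\widetilde P$. ∎

**Proof of Theorem 5.** Write $U=U(\underline\nu)$. All gaps are at most $U$, so failure of the event in Lemma 15 contributes at most $U/T$. We work on that event. No arm $j$ refutes $*$, because $Q'=\nu_*$ and $P'=\nu_j$ are witnesses. Hence $*$ is never removed.

*Exploration.* Put $\Lambda=2^{15}\log^2T$, and suppose that arm $i$ survives step $n$. Then $*$ does not refute it. The witnesses satisfy the order and band hypotheses of Lemma 16 with $P=\nu_*$, $Q=\nu_i$ and $h=2r_n$.

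If $n\ge\Lambda$, then $h\le1/16$. Also $\log(1/h)\le\frac12\log T$, so $8h^2\log(1/h)\le256(\log^2T)/n\le\Lambda/n$. Lemmas 16 and 3 give

$$n\Delta_i\le4Un\,\omega_\epsilon(n/\Lambda)\le4U\Lambda\,m\,\omega_\epsilon(m).$$

The final bound also holds for $n<\Lambda$, since $m\,\omega_\epsilon(m)\ge\omega_\epsilon(1)\ge2^{-1/2}$.

An arm pulled $N\ge2$ times during exploration survived step $N-1\ge N/2$. An arm pulled once costs at most $U$. Exploration therefore costs at most $8U\Lambda Km\,\omega_\epsilon(m)$.

*Commitment.* The bands give $\widehat\mu_i\le\mu_i$ for every surviving arm. With $S=S_{\nu_*}$, they also give $\widehat\mu_*\ge\int(\sqrt S-2r_m)_+^2$. The selected arm thus has gap at most

$$\mu_*-\widehat\mu_*\le\int_0^\infty\min\{S,4r_m\sqrt S\}\,dx.$$

Split the integral at $Ux_0$, where $x_0=m^{1/p}$. The upper part is at most $Ux_0^{-\epsilon}=Um^{-\rho}$. Since $\sqrt{S(Ux)}\le\min\{1,x^{-p/2}\}$, the lower part is at most

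$$4r_mU\,x_0^{1-p/2}(1+\log x_0)\le16\,U\sqrt{\log T}\,(1+\log T)\,m^{-\rho}.$$

Multiplying the gap by $T$ and adding the exploration cost proves the bound. For the order-free version, use the last sentence of Lemma 16. ∎

**Proof of Theorem 6.** Assume that some arm is suboptimal. Choose $n_0$ so that $4U\omega_\epsilon(n_0)$ is below every positive gap. Choose $h_0\le1/16$ with $8h_0^2\log(1/h_0)\le1/n_0$.

On the event of Lemma 15, Lemma 16 shows that no suboptimal arm survives a step with $2r_n\le h_0$. The first such step is $\lceil64h_0^{-2}\log T\rceil$, which is at most $m_T$ for large $T$. Hence

$$R_T(\underline\nu)\le\lceil64h_0^{-2}\log T\rceil\sum_i\Delta_i+U/T.\qquad∎$$

## C Proofs for Risk Aversion

**Proof of Proposition 7.** Let $f,f'$ be densities of $Q,Q'$ with respect to a common measure. We have $\int(\sqrt{f'}-\sqrt f)^2\le\mathrm{KL}(Q,Q')\le1/n$, and

$$f'-f=2\sqrt f\,(\sqrt{f'}-\sqrt f)+(\sqrt{f'}-\sqrt f)^2.$$

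By Cauchy–Schwarz, every $\varphi$ with values in $[0,s]$ satisfies

$$\mathbb E_{Q'}\varphi-\mathbb E_Q\varphi\le2\sqrt{\mathbb E_Q\varphi^2/n}+s/n.\tag{6}$$

The orders in the first two items are invariant under rescaling. For their upper bounds, we may assume that $\max\{\|P\|,\|Q\|\}=1$.

*Item 1, upper bound.* Put $a=1-\gamma$ and $D=S_P-S_Q$. Since $P\succeq Q$, for every $s>0$ we have

$$H(s):=\int_0^sx^{-\gamma}D(x)\,dx=\tfrac1a\big(\mathbb E_P\min\{X,s\}^a-\mathbb E_Q\min\{X,s\}^a\big)\ge0.$$

Integration by parts gives $\int_0^sD=\int_0^sx^\gamma\,dH(x)\le s^\gamma H(s)$. Moreover, $\int_s^\infty D\le\mathbb E_P(X-s)_+\le s^{-\epsilon}$. Let $\varphi(x)=s^\gamma\min\{x,s\}^a$. Using $Q'\succeq P$, we obtain

$$\mu(P)-\mu(Q)\le s^{-\epsilon}+\tfrac1a(\mathbb E_{Q'}\varphi-\mathbb E_Q\varphi).$$

With $b=\min\{2a,p\}$, we have $\mathbb E_Q\varphi^2=s^2\,\mathbb E_Q\min\{X/s,1\}^{2a}\le s^{2-b}$. Choose $s=n^{1/(2p-b)}$. The right side of (6) is then at most $3s^{-\epsilon}$, and $s^{-\epsilon}=n^{-\theta}$. The gap is at most $(1+3/a)n^{-\theta}\le(4/a)n^{-\theta}$.

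*Item 1, lower bound.* If $\theta=\rho$, use (4). Otherwise, put

$$s=n^{\frac1{2(\epsilon+\gamma)}},\qquad\alpha=\tfrac14s^{-p},\qquad d=\alpha s^a=\frac1{4\sqrt n},$$

and define

$$Q=\tfrac12(\delta_0+\delta_1),\qquad P=Q+\alpha(\delta_s-\delta_0),\qquad Q'=Q+d(\delta_1-\delta_0).\tag{7}$$

Clearly $P\ge_{st}Q$. For the utility $\min\{x,t\}^a$, the gain of $P$ over $Q$ is $\alpha\min\{s,t\}^a$. The gain of $Q'$ over $Q$ is $\alpha\min\{s,st\}^a$, which is at least as large because $s\ge1$. So $Q'\succeq P$.

Also, $\mathrm{KL}(Q,Q')=-\frac12\log(1-4d^2)\le4d^2\le1/n$. Both $\|P\|$ and $\|Q\|$ are at most one, and the gap is $\alpha s=n^{-\theta}/4$.

*Item 2.* Let $\varphi(x)=s(1-e^{-x/s})$. Then $\varphi(x)\le\min\{x,s\}$ and $x-\varphi(x)\le\min\{x,x^2/s\}\le x^ps^{-\epsilon}$. Hence

$$\mu(P)-\mu(Q)\le s^{-\epsilon}+\mathbb E_{Q'}\varphi-\mathbb E_Q\varphi,\qquad\mathbb E_Q\varphi^2\le s^{2-p}.$$

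Apply (6) with $s=n^{1/p}$.

*Item 3.* Let $Q=\frac12(\delta_0+\delta_s)$, $P=\frac12(\delta_0+\delta_{2s})$ and $Q'=Q+\frac1{4n}(\delta_J-\delta_0)$, with $J>s$. Then $P\ge_{st}Q$ and $\mathrm{KL}(Q,Q')\le1/n$. The relation $Q'\succeq P$ reads

$$\varphi(J)-\varphi(0)\ge2n\,(\varphi(2s)-\varphi(s))\qquad\text{for all }\varphi\in\mathcal U.$$

For large $s$, this holds for the finitely many bounded utilities and every $J>s$. It then holds for the unbounded ones once $J$ is large. The value is at least $(s/2)/(2s)=1/4$. ∎

**Proof of Theorem 8 and Proposition 10.** For $\gamma<1$, the terms $Km^{1-\theta}$ and $Tm^{-\rho}$ are equal at $m=(T/K)^{1/(1+\rho-\theta)}$. This point lies in $[1,T/K]$ because $\theta\le\rho$. Theorems 4 and 5 and Proposition 7 give both bounds. For $\gamma\ge1$, the upper bound is Theorem 5 with $\mathcal U=\emptyset$.

For the two remaining lower bounds, let $v=v_\gamma$ on $(0,\infty)$ with $\gamma\ge1$, or let $v(x)=x$ on $\mathbb R$. Take $P=\delta_2$, $Q=Q'=\delta_1$ and

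$$P'=\big(1-\tfrac1{8T}\big)\delta_2+\tfrac1{8T}\delta_z.$$

Since $v$ is unbounded below, we can choose $z$ with $\mathbb E_{P'}v\le v(1)$. Jensen's inequality gives $\mathbb E_{P'}v(\min\{X,s\})\le v(\min\{1,s\})$ for every $s$. Thus the boosted $Q'$ dominates both $P'$ and $Q$. Lemma 14 with $n=(T/K)^{1/(1+\rho)}$ yields

$$\Phi^\pi_\epsilon\ge\min\{Kn/32,\ Tn^{-\rho}/12\}=\tfrac1{32}K^{\frac\rho{1+\rho}}T^{\frac1{1+\rho}}.\qquad∎$$

**Proof of Theorem 9.** The upper bound follows from Theorem 5 and Proposition 7. For the converse, define two closed subsets of $[1,T/K]$:

$$E_1=\{n:\Phi^\pi_\epsilon\ge Kn^{1-\theta}/64\text{ for all }\epsilon\},\qquad E_2=\{n:\Phi^\pi_\epsilon\ge Tn^{-\rho}/64\text{ for all }\epsilon\}.$$

Suppose that $n\notin E_1$, with the inequality failing at $\epsilon'$. Apply Lemma 14 to the reversal (4) or (7) constructed for $\epsilon'$. Alternative (a) is excluded, so (b) holds. These laws have finite support, so (b) holds for every $\epsilon$ and $n\in E_2$.

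The two closed sets therefore cover an interval, so they intersect or one is empty. If they intersect, take $m$ in the intersection. If $E_1$ is empty, take $m=1$ and use $K\le T$. If $E_2$ is empty, take $m=T/K$ and use $Km^{1-\theta}\ge Tm^{-\rho}$. ∎

## D Proofs for Signed Rewards

The strategy for Theorem 11 combines four known devices:

- comparisons between samples of equal size (Baransi et al., 2014; Baudry et al., 2020);
- knockout tournaments with longer matches near the final (Feige et al., 1994);
- elimination against a nearly optimal reference arm (Karnin et al., 2013);
- confidence levels proportional to the sample size (Audibert and Bubeck, 2009).

Write $U=U(\underline\nu)$. By symmetrization, the average $\overline X$ of $s$ rewards from an arm with mean $\mu$ satisfies

$$\mathbb E|\overline X-\mu|\le\frac2s\,\mathbb E\Big(\sum_tX_t^2\Big)^{1/2}\le\frac2s\,\mathbb E\Big(\sum_t|X_t|^p\Big)^{1/p}\le2Us^{-\rho}.\tag{8}$$

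**Tournaments.** A tournament on a set $A$ with base length $s$ is defined recursively. If $|A|=1$, its only arm wins. Otherwise, split $A$ into parts of sizes $\lceil|A|/2\rceil$ and $\lfloor|A|/2\rfloor$, and run a tournament on each. Pull each of the two winners $\lceil\sqrt{|A|}\rceil s$ more times. The one with the larger average on these pulls wins. Let $w(s)=20Us^{-\rho}/\rho$.

**Lemma 17.** *The winner has expected gap at most $\min_{i\in A}\Delta_i+w(s)$. The expected regret of the tournament is at most $18s\sum_{i\in A}(\Delta_i+w(s))$.*

*Proof.* In the recursion tree, the size of a parent is between $3/2$ and $3$ times that of each child. By (8), the winner of a match at a node of size $k$ has expected gap at most the smaller of the two gaps plus $4Us^{-\rho}k^{-\rho/2}$. Sum along the path from the best arm of $A$ to the root. The first claim follows from $\sum_{j\ge1}(3/2)^{-j\rho/2}\le5/\rho$.

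The winner of a non-root node $B$ is pulled at most $\lceil\sqrt{3|B|}\rceil s\le3\sqrt{|B|}\,s$ times in its next match. By the first claim applied to $B$, these pulls cost at most $3s|B|^{-1/2}\sum_{i\in B}(\Delta_i+w(s))$ in expectation. For each $i$, we have $\sum_{B\ni i}|B|^{-1/2}\le\sum_{j\ge0}(3/2)^{-j/2}\le6$. ∎

**The strategy.** Fix an integer $m\in[1,T/K]$, and put $L=\lceil\log_2(T/K)\rceil$. Let $\bar\ell$ be the number of integers $\ell\in[0,L-1]$ with $2^\ell\eta\le1/8$. Start from $A_0=\{1,\dots,K\}$. In phase $\ell=0,\dots,\bar\ell-1$:

1. Run a tournament on $A_\ell$ with base length $2^\ell$, and call its winner $a_\ell$.
2. Draw $b_\ell=32(L-\ell)$ fresh blocks of $2^\ell$ rewards from every arm of $A_\ell$. An arm *loses* comparison $k$ if its $k$-th block has a strictly smaller sum than the $k$-th block of $a_\ell$.
3. Form $A_{\ell+1}$ by removing the arms that lose at least $3b_\ell/4$ comparisons.

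Finally, run a tournament on $A_{\bar\ell}$ with base length $m$, and commit to its winner. Play stops at round $T$. We bound the regret of the uninterrupted procedure followed by $T$ rounds of commitment, which can only be larger.

**Proof of Theorem 11.** Put $w_\ell=w(2^\ell)$ and $\xi_\ell=2^{\ell-L}$. Since $\rho\le1/2$, we have $\xi_\ell w_\ell\le2^{-(L-\ell)/2}w_L$.

*The dominant arm is rarely removed.* Let $q_i$ be the function of Appendix B for arm $i$. The assumption gives $q_*(z-\eta)\ge q_i(z)$ for $z>\eta$. By shifting a uniform variable modulo one, we can couple a reward of arm $*$ to be at least a draw from $\nu_i$, except with probability $\eta$.

Condition on $A_\ell\ni *$ and on $a_\ell\ne *$. A block sum of $*$ is then at least an independent copy of the block sum of $a_\ell$, except with probability $2^\ell\eta\le1/8$. So $*$ loses each comparison with probability at most $5/8$. By Hoeffding's inequality, it is removed with probability at most $e^{-b_\ell/32}\le\xi_\ell$. The arm $a_\ell$ is never removed. Summing over earlier phases gives $\mathbb P(*\notin A_\ell)\le\xi_\ell$.

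*A good arm remains.* Let $g_\ell=\min_{i\in A_\ell}\Delta_i$, so that $g_{\ell+1}\le\Delta_{a_\ell}\mathbf 1\{*\notin A_{\ell+1}\}$. By Lemma 17, the conditional mean of $g_{\ell+1}$ is at most $\xi_\ell w_\ell$ when $*\in A_\ell$, and at most $g_\ell+w_\ell$ otherwise. Thus $\mathbb Eg_{\ell+1}\le\mathbb Eg_\ell+2\xi_\ell w_\ell$, and

$$\mathbb Eg_\ell\le5w_L\qquad(\ell\le\bar\ell).$$

*Bad arms leave.* Given $a_\ell$, consider $i\in A_\ell$ with $d=\Delta_i-\Delta_{a_\ell}>0$. By (8) and Markov's inequality, arm $i$ avoids losing a given comparison with probability at most $4U2^{-\ell\rho}/d$. To survive, it must do so in more than a quarter of them. By Markov's inequality again, this has probability at most $16U2^{-\ell\rho}/d\le w_\ell/d$. Hence, for every arm $i$,

$$\mathbb E[\Delta_i\mathbf 1\{i\in A_{\ell+1}\}]\le\mathbb E\Delta_{a_\ell}+w_\ell\le7w_\ell\le10w_{\ell+1}.$$

Together with $\Delta_i\le2U$, this gives $\mathbb E\sum_{i\in A_\ell}\Delta_i\le10Kw_\ell$ for all $\ell\le\bar\ell$.

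*Total regret.* Phase $\ell$ costs at most $(198+10b_\ell)K2^\ell w_\ell$. As $K2^L\le2T$, all phases together cost at most

$$2Tw_L\sum_{j\ge1}(198+320j)2^{-j/2}\le CTw_L.$$

The last tournament costs at most $18Km(10w_{\bar\ell}+w(m))$, and commitment costs at most $T(5w_L+w(m))$. We have $w_L\le w(m)$ and $Km\le T$. Moreover, either $\bar\ell=L$ or $2^{-\bar\ell}<8\eta$. Therefore, for every $\epsilon$,

$$R_T(\underline\nu)\le\frac{CU}\epsilon\big(Km\,\eta^\rho+Tm^{-\rho}\big).$$

If $\eta\le K/T$, choose $m=\lfloor T/K\rfloor$, which does not depend on $\epsilon$. Otherwise choose $m=\lfloor n_\eta\rfloor$, where

$$n_\eta=\big(T/(K\eta^\rho)\big)^{1/(1+\rho)}\in[1,T/K].$$

This value satisfies $Kn_\eta\eta^\rho=Tn_\eta^{-\rho}=K^\rho T^{1-\rho}(\eta T/K)^{\rho^2/(1+\rho)}$. The upper bound follows in both cases.

*Lower bound.* If $\eta\le K/T$, apply Lemma 14 to (4) with $P'=P$ and $n=T/K$. All the instances involved lie in $\mathcal D_0$, and we obtain $\Phi^\pi_\epsilon\ge T(2n)^{-\rho}/16$.

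If $\eta>K/T$, apply it with $P=P'=\mathrm{Ber}(\eta)$, $Q=Q'=\delta_0$ and $n=n_\eta$. The boosted instances lie in $\mathcal D_\eta$, because their rewards are nonnegative and $S_P\le\eta$ on $[0,\infty)$. The normalized gap is $\eta^\rho$, so $\Phi^\pi_\epsilon\ge Kn_\eta\eta^\rho/16$. ∎

**Proof of Theorem 12.** Take $\underline\nu\in\mathcal C\setminus\mathcal D_0$. No arm dominates all the others in the first-order sense, since such an arm would be optimal. Applying $\arctan$ preserves this property and membership in $\mathcal C$. We may therefore assume that the rewards are bounded.

Let $j$ be an optimal arm. There are $i$ and $x$ with $S_{\nu_i}(x)>S_{\nu_j}(x)$. Consider the increasing homeomorphism

$$g(y)=\lambda y+\min\{1,(y-x)_+/\lambda\}.$$

As $\lambda\downarrow0$, we have $\mathbb E_{\nu_k}g\to S_{\nu_k}(x)$ for every $k$. Fix $\lambda$ so small that arm $j$ has a gap $\Delta>0$ in the transformed instance $\underline\nu^0\in\mathcal C$. Let $B$ bound the absolute rewards of $\underline\nu^0$.

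Put $n=(T/2)^{1/(1+\rho)}$. Boosting arm $j$ of $\underline\nu^0$ to level $J$ gives the same instance as boosting arm $j$ of $\underline\nu$ to level $g^{-1}(J)$ and then applying $g$. Arm $j$ is optimal in $\underline\nu$, so the two closure properties place this instance in $\mathcal C$.

If $\mathbb E_{\underline\nu^0}N_j(T)>n/2$, then $\Phi^\pi_\epsilon(\mathcal C)\ge n\Delta/(2B)$. Otherwise $\mathbb P_{\underline\nu^0}(N_j(T)\le n)\ge1/2$, and Lemma 13 gives $\Phi^\pi_\epsilon(\mathcal C)\ge Tn^{-\rho}/12$. The claim holds with $c_{\mathcal C}=\min\{\Delta/(4B),1/12\}$. ∎
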